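\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mb}{\mathbf}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\begin{document}

\begin{center}
{\bf\large An Elementary Proof of the Central Limit Theorem for a\\
Determinant-Based Multiple Correlation Coefficient}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The determinant of a correlation matrix measures linear dependence without singling out a response. Yang, Zhou, Xu and Beyer built a multiple correlation coefficient on it and stated a central limit theorem for the sample coefficient. Their statement allows any correlation matrix, any dimension below the sample size, and non-identically distributed components with bounded fourth moments. We show that it is false as printed, even for normal data, and we prove a corrected version over the same range. The correction changes the normalizing constants and adds two conditions. The first is necessary. The second cannot be omitted, and it always holds when the components come from finitely many continuous distributions. The proof (a) treats fixed, proportional and nearly singular dimensions together, (b) quotes no result from random matrix theory, and (c) uses neither resolvents nor comparison with normal data. Its key step is a one-step inequality for the diagonal of a random projection.
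\end{abstract}

\section{Introduction}
\label{sec1}

The log-determinant of a sample correlation matrix is a basic statistic for assessing dependence among $p$ variables observed $n$ times. Yang et al.\ (2025) turned it into a multiple correlation coefficient that treats all variables alike. Their confidence intervals and tests rest on their main result, Theorem 2, which asserts asymptotic normality whenever $p<n$ and $p/n\to c\in[0,1]$, with no condition on the spectrum of the population correlation matrix. This paper gives a short proof of the correct form of that result.

The statistic has a long history. For normal data, Jiang and Yang (2013) treated independent variables, and Jiang (2019) treated correlation matrices with smallest eigenvalue above $1/2$. Zhao (2026) removed all spectral conditions in the normal case with $p\to\infty$, by combining a Wiener chaos expansion, the Wishart transform and the known null limit. For non-normal data, Gao et al.\ (2017) studied the null case. The closest earlier result is that of Parolya et al.\ (2024), who assumed identically distributed components, spectral bounds, $c>0$ and, for centered data with $c=1$, a rate condition on $p/n$. Their proof builds on the theorem of Bai and Silverstein (2004) for linear spectral statistics, and it needs separate arguments for $c=1$ and for centering by the sample mean. Near singularity, the standard tool is the method of perpendiculars of Girko (1997), developed by Nguyen and Vu (2014), Bao et al.\ (2015) and Wang et al.\ (2018). It was adapted to correlation matrices by Heiny and Parolya (2024) and Li et al.\ (2026). See also Liu et al.\ (2026) for square matrices under weaker moment conditions.

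Two steps make the nearly singular case long in Bao et al.\ (2015), Wang et al.\ (2018) and Li et al.\ (2026). The diagonals of certain random projections are estimated through resolvents, and the last vectors are replaced by normal ones. We need neither step. When one direction is removed from a projection of rank $m$, the mean square of each trace-normalized diagonal entry grows by a factor of at most $1+Cm^{-3/2}$. These factors have a bounded product, so the diagonal stays flat all the way down to rank one. We are not aware of an earlier use of this inequality. Beyond it, the proof uses only Taylor's formula, moment bounds, the Berry--Esseen inequality and one application of the martingale central limit theorem.

Section \ref{sec2} states the theorem and reduces it to four propositions. Section \ref{sec3} explains by counterexamples why the original statement has to be changed, and Section \ref{sec4} concludes. The propositions are proved in full in the supplementary material at the end of this document.

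\section{Limiting Distribution of the Sample Coefficient}
\label{sec2}

This section has three parts. Subsection \ref{sec21} recalls the original statement, Subsection \ref{sec22} gives the corrected one, and Subsection \ref{sec23} presents the steps of the proof.

\subsection{Review of the original statement}
\label{sec21}

Throughout, we work under the assumptions of Yang et al.\ (2025). The observations are $\mb x_i=\bm\Sigma^{1/2}\mb y_i$, $i=1,\ldots,n$, where the $\mb y_i=(y_{i1},\ldots,y_{ip})^\T$ are independent copies of a vector $\mb Y$ with independent components, and
\begin{equation}
\label{model}
E(Y_j)=0,\quad E(Y_j^2)=1,\quad \kappa_j=E(Y_j^4)\le K,\quad p<n,\quad p/n\to c\in[0,1].
\end{equation}
The dimension, the matrix $\bm\Sigma$ and the law of $\mb Y$ may depend on $n$, but $K$ may not. Let $\mb V$ be the population correlation matrix, and let $\hat{\mb V}$ be the sample correlation matrix, computed after subtracting the sample mean. The coefficient and its sample version are
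\[
\psi=\{1-(\det\mb V)^{2/p}\}^{1/2},\qquad \hat\psi=\{1-(\det\hat{\mb V})^{2/p}\}^{1/2}.
\]
Put $\eta=\|\mb V-\mb I\|_F^2$ and $\kappa=p^{-1}\sum_j\kappa_j$, and let $\tau$ be the sum of the fourth powers of the entries of $\mb V^{1/2}$. The original theorem says that $\psi=1$ implies $\hat\psi=1$, and that for $\psi<1$,
\begin{equation}
\label{old}
\{\log(1-\hat\psi^2)-\log(1-\psi^2)-\delta_\nu\}/\sigma_\nu\tod N(0,1),
\end{equation}
where
\begin{align*}
\delta_\nu&=2\Big(1-\frac np+\frac3{2p}\Big)\log\Big(1-\frac pn\Big)-2+\frac2n+\frac{(\kappa-3)(\tau-p)}{np},\\
\sigma_\nu^2&=-\frac8{p^2}\Big\{\log\Big(1-\frac pn\Big)+\frac pn\Big\}+\frac{8\eta}{np^2}.
\end{align*}

\subsection{The corrected statement}
\label{sec22}

Let $\mb A=(a_{jk})=\diag(\bm\Sigma)^{-1/2}\bm\Sigma^{1/2}$. Its rows $\mb a_j^\T$ are unit vectors, and $\mb V=\mb A\mb A^\T$. The matrix $\mb B=(b_{kl})=\mb A^\T\mb A$ has the same eigenvalues as $\mb V$, so $\tr\mb B=p$ and $\|\mb B-\mb I\|_F^2=\eta$. Define
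\[
\beta=\sum_k(\kappa_k-3)\Big(\sum_ja_{jk}^4-1\Big),\qquad
\omega=2\sum_{k\ne l}b_{kl}^2+\sum_k(\kappa_k-1)(b_{kk}-1)^2 .
\]
The correct constants are
\begin{align*}
\delta&=2\Big(1-\frac np+\frac3{2p}\Big)\log\Big(1-\frac pn\Big)-2+\frac4n+\frac{\beta}{np},\\
\sigma&=\frac{2s}p,\qquad\text{where}\quad s^2=-2\Big\{\log\Big(1-\frac pn\Big)+\frac pn\Big\}+\frac\omega n.
\end{align*}
With $\mb e_j$ the $j$th coordinate vector, the quantity
\[
r=\frac1n\sum_j\|\mb a_j-\mb e_j\|+\Big\{\frac1n\sum_k(b_{kk}-1)^2\Big\}^{1/2}
\]
bounds the part of the log-determinant that is sensitive to fourth moments. We use two conditions.
\begin{itemize}
\item[(C1)] $p+n\eta\to\infty$.
\item[(C2)] Either (a) $r=o(s)$, or (b) the variables $Y_j^4$ are uniformly integrable over $j$ and $n$, and $\eta=O(\omega)$.
\end{itemize}

\begin{theorem}
\label{thm1}
Assume (\ref{model}). If $\psi=1$, then $\hat\psi=1$ whenever $\hat{\mb V}$ is defined. If $\psi<1$ and (C1) and (C2) hold, then $\hat\psi$ is defined and less than $1$ with probability tending to one, and
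\begin{equation}
\label{new}
\{\log(1-\hat\psi^2)-\log(1-\psi^2)-\delta\}/\sigma\tod N(0,1).
\end{equation}
\end{theorem}

\begin{remark}
Condition (C1) holds if $p\to\infty$, and also if $p$ and $\mb V\ne\mb I$ are fixed. It is necessary, by Example \ref{ex2}. The bound $\eta=O(\omega)$ holds if the variables have equal variances, or if the $\kappa_j$ stay away from $1$. In particular, (C2) holds for every $\bm\Sigma$ when the components come from a fixed finite list of continuous distributions.
\end{remark}

When the variances are equal, the original moment assumption is enough unless $0<c<1$ and $\eta$ is of order $n$. Example \ref{ex5} shows that this exception is real.

\begin{corollary}
\label{cor1}
Assume (\ref{model}), (C1) and $\psi<1$, and suppose that $\bm\Sigma$ has a constant diagonal. Then (\ref{old}) holds, with $2/n$ changed to $4/n$ in $\delta_\nu$, in each of the following cases: (i) $c\in\{0,1\}$; (ii) $\eta/n\to0$ or $\eta/n\to\infty$; (iii) the $\kappa_j$ are equal and the $Y_j^4$ are uniformly integrable.
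\end{corollary}

\subsection{Steps of the proof}
\label{sec23}

Let $\mb W$ be the sample covariance matrix of $\mb y_1,\ldots,\mb y_n$, with divisor $n-1$. Write $W_j=\mb e_j^\T\mb W\mb e_j$ and $S_j=\mb a_j^\T\mb W\mb a_j$. Since $\hat{\mb V}$ is the correlation matrix of $\mb A\mb W\mb A^\T$, we have $\det\hat{\mb V}=\det\mb V\det\mb W/\prod_jS_j$. This proves the assertion for $\psi=1$. For $\psi<1$ it gives
\begin{equation}
\label{split}
\frac p2\log\frac{1-\hat\psi^2}{1-\psi^2}=T_1+T_2,\qquad
T_1=\log\frac{\det\mb W}{\prod_kW_k},\quad T_2=\sum_j\log\frac{W_j}{S_j}.
\end{equation}

We factor $\det\mb W$ by Girko's method. Let $\mb z_k=(y_{1k},\ldots,y_{nk})^\T$, let $\cF_k$ be the $\sigma$-field generated by $\mb z_1,\ldots,\mb z_k$, and put $m_k=n-k$. Define
\[
\mb P_1=\mb I-\bm1\bm1^\T/n,\qquad \mb P_{k+1}=\mb P_k-\mb u_k\mb u_k^\T,\qquad \mb u_k=\mb P_k\mb z_k/\|\mb P_k\mb z_k\|.
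\]
If $\mb P_k\mb z_k=\bm0$, take for $\mb u_k$ the first nonzero column of $\mb P_k$, normalized. Then $\mb P_k$ is an $\cF_{k-1}$-measurable orthogonal projection of rank $m_k$, and $\mb P_k\bm1=\bm0$. The choice of $\mb P_1$ accounts for the sample mean. Gram--Schmidt orthogonalization gives
\begin{equation}
\label{gram}
\det\mb W=\prod_{k=1}^p\frac{m_k}{n-1}\,Q_k,\qquad Q_k=\mb z_k^\T\mb P_k\mb z_k/m_k,
\end{equation}
with both sides zero in the singular case. Moreover, $Q_k-W_k=\mb z_k^\T\mb G_k\mb z_k$, where
\[
\mb G_k=\frac{\mb P_k}{m_k}-\frac{\mb P_1}{n-1},\qquad \tr\mb G_k=0,\qquad \mb G_k\bm1=\bm0,\qquad
\gamma_k:=\|\mb G_k\|_F^2=\frac1{m_k}-\frac1{n-1}.
\]
The key fact is that the diagonal of $\mb G_k$ carries a vanishing share of its norm, uniformly in $k$.

\begin{proposition}
\label{prop1}
Let $d_k=\sum_iG_{k,ii}^2$. There is a constant $C$, depending only on $K$, such that for all $k\le p$,
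\[
E(d_k)\le\frac Cn\sum_{l<k}m_l^{-3/2}\le Cn^{-1/2}\gamma_k .
\]
\end{proposition}

Thus only the off-diagonal part of $\mb G_k$ should matter. Define
\[
\zeta_k=\sum_{i\ne j}G_{k,ij}\,y_{ik}y_{jk},\qquad L=\frac1n\sum_i\mb y_i^\T(\mb B-\mb I)\mb y_i .
\]
The next three propositions assume (\ref{model}), (C1) and (C2).

\begin{proposition}
\label{prop2}
$T_1=(p-n+3/2)\log(1-p/n)-p+2p/n+\sum_k\zeta_k+o_P(s)$.
\end{proposition}

\begin{proposition}
\label{prop3}
$T_2=\beta/(2n)-L+o_P(s)$.
\end{proposition}

\begin{proposition}
\label{prop4}
$(\sum_k\zeta_k-L)/s\tod N(0,1)$.
\end{proposition}

The constants in Propositions \ref{prop2} and \ref{prop3} add up to $p\delta/2$, and $s=p\sigma/2$. Hence Theorem \ref{thm1} follows from (\ref{split}) and Proposition \ref{prop4}.

\section{Counterexamples to the Original Statement}
\label{sec3}

Each example below satisfies (\ref{model}) and accounts for one change made in Subsection \ref{sec22}.

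\begin{example}[The term $4/n$]
\label{ex1}
Take normal data with $\bm\Sigma=\mb I$, $p\to\infty$ and $c<1$. Then $r=0$, $\sigma=\sigma_\nu$ and $(\delta-\delta_\nu)/\sigma=p/(ns)$. By Theorem \ref{thm1}, the statistic in (\ref{old}) tends to $N(\mu_c,1)$, where $\mu_0=1$ and $\mu_c=c\{-2\log(1-c)-2c\}^{-1/2}$ for $c>0$. For $c=0$, a two-sided test of nominal level $5\%$ based on (\ref{old}) therefore has limiting size about $17\%$. For $0<c<1$, the centering $\delta$ agrees asymptotically with that of Jiang and Yang (2013).
\end{example}

\begin{example}[Condition (C1)]
\label{ex2}
Suppose that $p+n\eta$ is bounded along a subsequence. Since $\tr(\mb V-\mb I)=0$, we have $\log\det\mb V=O(\eta)=O(1/n)$ there. Also $\log\det\hat{\mb V}\le0$, both $\delta$ and $\delta_\nu$ are $O(1/n)$, and both $\sigma$ and $\sigma_\nu$ are at least $2/n$. The statistics in (\ref{old}) and (\ref{new}) are then bounded above by a constant, so neither tends to $N(0,1)$.
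\end{example}

\begin{example}[The quantity $\omega$]
\label{ex3}
Let $p=2$ and $\bm\Sigma^{1/2}=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, and let both components have one fixed continuous law with $\kappa\ne3$. Then $b_{11}=1.3$, $b_{22}=0.7$ and $b_{12}=0.9$. By Theorem \ref{thm1}, the limit in (\ref{old}) has variance $\omega/(2\eta)=1+(\kappa-3)/20$.
\end{example}

\begin{example}[The quantity $\beta$]
\label{ex4}
Let $0<c<1$ and let $p$ be a multiple of $4$. Let $\bm\Sigma$ be block diagonal, with an identity block of order $p/2$ followed by $p/4$ copies of $\left(\begin{smallmatrix}1&\alpha\\\alpha&1\end{smallmatrix}\right)$, for a fixed $\alpha\in(0,1)$. Then $\tau-p=-p\alpha^2/4$, and $s$ has a finite positive limit. Take the first $p/2$ components uniform and the others normal. Then $\beta=0$, whereas $(\kappa-3)(\tau-p)=3p\alpha^2/20$. So (\ref{old}) fails even with $4/n$ in place of $2/n$.
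\end{example}

\begin{example}[Condition (C2)]
\label{ex5}
Keep $c$ and $\bm\Sigma$ from Example \ref{ex4}. Draw each component from $N(0,n^2)$ with probability $n^{-4}$ and from $N(0,v_n)$ otherwise, where $v_n$ makes the variance one. Then $\kappa\to6$ and $\beta=(\kappa-3)(\tau-p)\sim-3p\alpha^2/4$. With probability tending to one, all $np$ entries come from $N(0,v_n)$. Since $\hat{\mb V}$ is scale invariant, the right centering is the one for normal data, in which $\beta=0$. Thus (\ref{new}) fails although (C1) holds. Liu et al.\ (2026) use rare large values in a similar way for square determinants.
\end{example}

\section{Concluding Remarks}
\label{sec4}

Once the diagonals of the Gram--Schmidt projections are known to be flat, the sample coefficient reduces to a single martingale for every dimension below the sample size. The population correlation matrix enters the error bounds only through Frobenius norms, which is why no spectral assumption is needed.

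Some questions are not addressed here. Condition (C2) cannot be dropped, but we do not claim that it is necessary for every sequence of models. We have not examined the minimax bound or the plug-in estimators in Theorems 1 and 3 of Yang et al.\ (2025). Confidence intervals based on Theorem \ref{thm1} would require estimators of $\beta$ and $\omega$. A test of $\psi=0$ with $p\to\infty$ requires none, because $\mb A=\mb I$ and $\beta=\omega=r=0$ under that hypothesis.

\section*{Supplementary Material: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Preliminaries}

The letter $C$ denotes constants depending only on $K$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We use three textbook results.
\begin{itemize}
\item[(T1)] Martingale differences satisfy $\|\sum_iD_i\|_4^2\le C\sum_i\|D_i\|_4^2$. This is Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10) followed by Minkowski's inequality.
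\item[(T2)] If the $D_i$ are independent and centered, with variances adding up to one, then the distribution function of $\sum_iD_i$ is uniformly within $C\sum_iE|D_i|^3$ of the standard normal one (Petrov, 1995, Chapter 5).
\item[(T3)] The row sums of a martingale difference array tend to $N(0,1)$ if the sum of the conditional variances tends to $1$ in probability and $\sum_iE\{D_i^2I(|D_i|>t)\}\to0$ for each $t>0$ (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it).
\end{itemize}

\paragraph{Moments.}
Let $\mb z$ have independent standardized entries with fourth moments at most $K$. For a fixed vector $\mb a$ and a fixed symmetric matrix $\mb F$,
\begin{equation}
\label{mom}
\begin{gathered}
\|\mb a^\T\mb z\|_4\le C\|\mb a\|,\qquad \Big\|\sum_{i\ne j}F_{ij}z_iz_j\Big\|_4\le C\|\mb F\|_F,\\
\var(\mb z^\T\mb F\mb z)=2\sum_{i\ne j}F_{ij}^2+\sum_i(Ez_i^4-1)F_{ii}^2\le C\|\mb F\|_F^2 .
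\end{gathered}
\end{equation}
The first bound is (T1), the second is (T1) applied twice, and the identity follows by expanding the square. Next,
\begin{equation}
\label{trace}
\tr(\mb F\mb W)=\frac1n\sum_i\mb y_i^\T\mb F\mb y_i-\frac1{n(n-1)}\sum_{i\ne j}\mb y_i^\T\mb F\mb y_j ,
\end{equation}
and the last term has second moment $2\|\mb F\|_F^2/\{n(n-1)\}$. Hence
\begin{equation}
\label{trace2}
\|\tr(\mb F\mb W)-\tr\mb F\|_2\le Cn^{-1/2}\|\mb F\|_F .
\end{equation}

The event $\mathcal E=\{S_j\ge1/2\text{ and }W_j\ge1/2\text{ for all }j\}$ has probability tending to one. Indeed, let $\mb a$ be a unit vector and $t_i=\mb a^\T\mb y_i$. Then $\mb a^\T\mb W\mb a\ge n^{-1}\sum_i\min(t_i^2,N)-\bar t^{\,2}$ for any $N$. Fix $N\ge 8E(t_1^4)$ depending only on $K$, so that $E\min(t_1^2,N)\ge7/8$. By (T1) and Markov's inequality, the average is at least $3/4$ and $\bar t^{\,2}\le1/4$, except with probability $C/n^2$. A union bound over $2p$ vectors proves the claim.

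\paragraph{Deterministic estimates.}
We have $s\ge p/n$ and $\omega\le ns^2$. Since $2\eta\le\omega+2nr^2$, either form of (C2) gives $\eta=O(ns^2)$. Thus $p+n\eta=O(n^2s^2)$, and (C1) forces $ns\to\infty$. We record that
\begin{equation}
\label{size}
p/n\le s,\qquad \eta=O(ns^2),\qquad p+\eta=o(n^2s^2).
\end{equation}
Put $\bar\gamma=p/\{n(n-p)\}$, so that $\gamma_k\le\bar\gamma\le1$. Then
\begin{equation}
\label{small}
\bar\gamma^{1/2}+n^{-1/4}\sum_k\gamma_k+\sum_k\gamma_k^{3/2}+\Big(\sum_k\gamma_k^2\Big)^{1/2}=o(s).
\end{equation}
For $c=1$, this holds because $s\to\infty$, while $\gamma_k\le1/m_k$ keeps the left side bounded. For $c<1$, it holds because $\bar\gamma=O(p/n^2)=o(s^2)$ and $\sum_k\gamma_k=O(p^2/n^2)=O\{\min(1,s)\}$.

The function $1/(n-t)-1/n$ increases from $0$ to $\bar\gamma$ on $[0,p]$, and at $t=k$ it exceeds $\gamma_k$ by $1/\{n(n-1)\}$. Comparing the sum with the integral gives
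\begin{equation}
\label{sum1}
\sum_k\gamma_k=-\log(1-p/n)-p/n+O(\bar\gamma),\qquad\text{so}\qquad 2\sum_k\gamma_k+\omega/n\sim s^2 .
\end{equation}
The trapezoidal rule for $\log(1-t/n)$ on $[0,p]$ has error at most $\sum_km_k^{-2}\le2\bar\gamma$. Together with $p\log\{n/(n-1)\}=p/n+O(\bar\gamma)$, it gives
\begin{equation}
\label{sum2}
\sum_k\log\frac{m_k}{n-1}=(p-n+1/2)\log(1-p/n)-p+p/n+O(\bar\gamma).
\end{equation}

\subsection{Proof of Proposition \ref{prop1}}

Fix $l<p$, and write $\mb P=\mb P_l$, $\mb P'=\mb P_{l+1}$, $m=m_l\ge2$, $Q=Q_l$ and $\mb v=\mb P\mb z_l$. As $\|\mb v\|^2=mQ$, we have
\[
0\le P'_{ii}\le P_{ii}-\frac{v_i^2}{m\max(Q,1)},
\]
also when $\mb v=\bm0$. Square this and use $1-|Q-1|\le1/\max(Q,1)\le1$ to get
\[
(P'_{ii})^2\le P_{ii}^2-\frac2mP_{ii}v_i^2(1-|Q-1|)+\frac{v_i^4}{m^2}.
\]
The $i$th row of $\mb P$ has squared norm $P_{ii}$. Conditionally on $\cF_{l-1}$, therefore, (\ref{mom}) gives $Ev_i^2=P_{ii}$, $Ev_i^4\le CP_{ii}^2$ and $E(Q-1)^2\le C/m$. By the Cauchy--Schwarz inequality, the conditional mean of $(P'_{ii})^2$ is at most $P_{ii}^2(1-2/m+Cm^{-3/2})$. Since $(1-1/m)^2\ge\max(1-2/m,1/4)$, it follows that
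\[
E\Big\{\Big(\frac{P'_{ii}}{m-1}\Big)^2\,\Big|\,\cF_{l-1}\Big\}\le(1+Cm^{-3/2})\Big(\frac{P_{ii}}m\Big)^2 .
\]
Start from $P_{1,ii}/m_1=1/n$ and iterate. Because $\sum_{m\ge1}m^{-3/2}<\infty$, we obtain
\[
E(P_{k,ii}/m_k)^2\le n^{-2}\Big(1+C\sum_{l<k}m_l^{-3/2}\Big).
\]
The first inequality now follows from $d_k=\sum_i(P_{k,ii}/m_k)^2-1/n$. The second follows by summing $m^{-3/2}\le n^{1/2}\{1/(m-1)-1/m\}$. \qed

\subsection{Proof of Proposition \ref{prop2}}

We split the quadratic forms into diagonal and off-diagonal parts, as in Bao et al.\ (2015) and, for self-normalized vectors, Heiny and Parolya (2024). Put $W_k^*=\max(W_k,1/2)$ and $\xi_k=\mb z_k^\T\mb G_k\mb z_k/W_k^*$. On $\mathcal E$, (\ref{gram}) gives
\[
T_1=\sum_k\log\frac{m_k}{n-1}+\sum_k\log(1+\xi_k).
\]
By (\ref{small})--(\ref{sum2}), it suffices to prove that
\begin{equation}
\label{goal}
\sum_k\log(1+\xi_k)=\sum_k\zeta_k-\sum_k\gamma_k+o_P(s).
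\end{equation}

\emph{Step 1: $\xi_k$ is centered and close to $\zeta_k$.}
The entries of $\mb z_k$ are exchangeable, and $W_k$ is a symmetric function of them. So $E(\mb z_k\mb z_k^\T/W_k^*)$ is a linear combination of $\mb I$ and $\bm1\bm1^\T$. Since $\tr\mb G_k=0$ and $\mb G_k\bm1=\bm0$, we get $E(\xi_k\mid\cF_{k-1})=0$. Also,
\[
\xi_k-\zeta_k=\frac1{W_k^*}\sum_iG_{k,ii}(y_{ik}^2-1)+\zeta_k\Big(\frac1{W_k^*}-1\Big).
\]
Here $|1/W_k^*-1|\le\min(1,2|W_k-1|)$, whose fourth moment is at most $C/n$ by (\ref{trace2}). Thus (\ref{mom}), Proposition \ref{prop1} and the Cauchy--Schwarz inequality yield
\begin{equation}
\label{close}
E\zeta_k^4\le C\gamma_k^2,\qquad E(\xi_k-\zeta_k)^2\le Cn^{-1/2}\gamma_k .
\end{equation}

\emph{Step 2: no factor is close to zero.}
Fix an integer $N$ and $0<\theta\le1/2$. By (\ref{close}),
\[
\sum_{k:\,m_k>N}P(|\xi_k|>1/2)\le C\sum_{k:\,m_k>N}(m_k^{-2}+n^{-1/2}m_k^{-1})\le C/N+o(1).
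\]
At most $N$ indices remain. For these we apply the Berry--Esseen inequality along a flat direction, a device also used by Nguyen and Vu (2014). Let $\mb v$ be the first nonzero column of $\mb P_k$, normalized. Then $Q_k\ge(\mb v^\T\mb z_k)^2/N$ and $v_i^2\le P_{k,ii}$, so
\[
\sum_i|v_i|^3\le\Big(\sum_iP_{k,ii}^2\Big)^{1/2}\le N(d_k+1/n)^{1/2}.
\]
The mean of the right side tends to zero by Proposition \ref{prop1}. Except with probability $C/n$, we have $W_k\in[1/2,2]$ and hence $1+\xi_k\ge Q_k/2$. Applying (T2) conditionally on $\cF_{k-1}$ gives $P(1+\xi_k<\theta)\le(2N\theta)^{1/2}+o(1)$. Altogether,
\[
\limsup_{n\to\infty}P\{\min_k(1+\xi_k)<\theta\}\le C/N+N(2N\theta)^{1/2}.
\]
This is arbitrarily small if we take $N$ large and then $\theta$ small. It is therefore enough to prove (\ref{goal}) on the event $\min_k(1+\xi_k)\ge\theta$, for each fixed $\theta$.

\emph{Step 3: Taylor expansion.}
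Let $g(x)=x-\log(1+x)$. Since $g'(x)=x/(1+x)$,
\begin{equation}
\label{lip}
|g(x)-g(y)|\le\theta^{-1}|x-y|(|x|+|y|)\qquad\text{for }x,y\ge\theta-1.
\end{equation}
Consequently, for $x\ge\theta-1$ and every real $y$,
\[
|g(x)-y^2/2|\le C\theta^{-1}\{|x-y|(|x|+|y|)+|y|^3\}.
\]
For $|y|\le1/2$, this follows from (\ref{lip}) and $g(y)=y^2/2+O(|y|^3)$. For $|y|>1/2$, it follows from $0\le\theta g(x)\le x^2\le|x^2-y^2|+y^2$ and $y^2\le2|y|^3$.

Take $x=\xi_k$ and $y=\zeta_k$. By (\ref{close}), the expression in braces has mean at most $C(n^{-1/4}\gamma_k+\gamma_k^{3/2})$. So (\ref{small}) gives
\[
\sum_k\log(1+\xi_k)=\sum_k\xi_k-\frac12\sum_k\zeta_k^2+o_P(s).
\]
The sums $\sum_k(\xi_k-\zeta_k)$ and $\sum_k(\zeta_k^2/2-\gamma_k+d_k)$ are martingales. Their second moments are at most $Cn^{-1/2}\sum_k\gamma_k$ and $C\sum_k\gamma_k^2$, which are $o(s^2)$ by (\ref{sum1}) and (\ref{small}). Finally, $\sum_kE(d_k)=o(s)$ by Proposition \ref{prop1} and (\ref{small}). This proves (\ref{goal}). \qed

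\subsection{Proof of Proposition \ref{prop3}}

We expand the logarithms of the sample variances to second order, following Parolya et al.\ (2024). For normal data, Zhao (2026) bounded the fluctuation of the remainder through $\|\mb V\|_F$ by Wiener chaos. Here a direct variance computation plays that role. We have
\[
T_2=-\tr\{(\mb B-\mb I)\mb W\}+R,\qquad R=\sum_j\{g(S_j-1)-g(W_j-1)\}.
\]
By (\ref{trace}) and (\ref{size}), the trace is $L+O_P(\eta^{1/2}/n)=L+o_P(s)$. It remains to show that $R=\beta/(2n)+o_P(s)$.

\emph{Under (C2a).}
On $\mathcal E$, (\ref{lip}) gives $|R|\le2\sum_j|S_j-W_j|(|S_j-1|+|W_j-1|)$. By (\ref{trace2}) and $\|\mb a_j\mb a_j^\T-\mb e_j\mb e_j^\T\|_F\le2\|\mb a_j-\mb e_j\|$, this bound has mean at most $Cr$. Moreover,
\begin{equation}
\label{beta}
\sum_{j,k}|a_{jk}^4-I(j=k)|\le3\sum_j(1-a_{jj}^2)\le6nr,
\end{equation}
so $|\beta|/n\le Cr$. Both $R$ and $\beta/n$ are therefore negligible.

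\emph{Under (C2b).}
Let $\mb h_i$ have entries $h_{ij}=(\mb a_j^\T\mb y_i)^2-1$, and let $\bar{\mb h}=n^{-1}\sum_i\mb h_i$. The variables $h_{1j}^2$ are uniformly integrable. To see this, split each $Y_k$ into a bounded centered part and a centered part with uniformly small $L^4$ norm. The first parts contribute to $\mb a_j^\T\mb Y$ a variable with bounded eighth moment, by Hoeffding's inequality. The second parts contribute a variable with small $L^4$ norm, by (T1).

Given $\epsilon>0$, we can thus split $h_{ij}$ into a centered part bounded by some $N_\epsilon$ and a centered part of variance at most $\epsilon$. Markov's inequality, with fourth and second moments respectively, gives
\[
P\big(\max_j|\bar h_j|>2t\big)\le p\{CN_\epsilon^4/(n^2t^4)+\epsilon/(nt^2)\}\le o(1)+\epsilon/t^2 .
\]
Also $\sum_j(S_j-1-\bar h_j)^2=O_P(p/n^2)$ by (\ref{trace}). Hence $\max_j|S_j-1|=o_P(1)$, and
\begin{equation}
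\label{quad}
\sum_jg(S_j-1)=\{1/2+o_P(1)\}\sum_j(S_j-1)^2 .
\end{equation}

The covariance matrix $\bm\Gamma$ of $\mb h_1$ has entries $\Gamma_{jl}=2V_{jl}^2+\sum_k(\kappa_k-3)a_{jk}^2a_{lk}^2$. They are bounded, so
\[
\|\bm\Gamma\|_F^2\le C\sum_{j,l}|\Gamma_{jl}|\le C\Big(\|\mb V\|_F^2+\sum_kb_{kk}^2\Big)\le C(p+\eta).
\]
Now write $\|\bar{\mb h}\|^2=n^{-2}\sum_i\|\mb h_i\|^2+n^{-2}\sum_{i\ne j}\mb h_i^\T\mb h_j$. The variables $\|\mb h_i\|^2/p$ are independent and uniformly integrable, so the first term is $\tr\bm\Gamma/n+o_P(p/n)$ by the weak law of large numbers. The second term has second moment at most $2\|\bm\Gamma\|_F^2/n^2=o(s^2)$. Since $\|\bar{\mb h}\|^2=O_P(p/n)$, replacing $\bar h_j$ by $S_j-1$ changes the sum of squares by $o_P(p/n)$. As $p/n\le s$, (\ref{quad}) becomes
\[
\sum_jg(S_j-1)=\frac{\tr\bm\Gamma}{2n}+o_P(s)=\frac pn+\frac1{2n}\sum_{j,k}(\kappa_k-3)a_{jk}^4+o_P(s).
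\]
The same argument, with $\mb e_j$ in place of $\mb a_j$ and the same $s$, applies to $\sum_jg(W_j-1)$. Subtracting gives $R=\beta/(2n)+o_P(s)$. \qed

\subsection{Proof of Proposition \ref{prop4}}

Reveal the entries one at a time, in the order $y_{11},\ldots,y_{n1},y_{12},\ldots,y_{np}$. Put $\nu_k=b_{kk}-1$ and
\[
f_{ik}=2\sum_{j<i}G_{k,ij}y_{jk},\qquad w_{ik}=\frac2n\sum_{l<k}b_{kl}y_{il},\qquad
\lambda_{ik}=w_{ik}y_{ik}+\frac{\nu_k}n(y_{ik}^2-1).
\]
Since $\sum_k\nu_k=0$, we have $\sum_k\lambda_{ik}=\mb y_i^\T(\mb B-\mb I)\mb y_i/n$. Therefore
\[
\sum_k\zeta_k-L=\sum_k\sum_i(f_{ik}y_{ik}-\lambda_{ik}),
\]
and the summands are martingale differences. We verify the two conditions of (T3).

\emph{Conditional variances.}
The summand indexed by $(i,k)$ has conditional variance $f_{ik}^2-2f_{ik}\phi_{ik}+\Lambda_{ik}$, where
\[
\phi_{ik}=E(y_{ik}\lambda_{ik}\mid\cF_{k-1}),\qquad \Lambda_{ik}=E(\lambda_{ik}^2\mid\cF_{k-1})\ge\phi_{ik}^2 .
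\]
We sum the three terms separately.

Given $\cF_{k-1}$, the variable $U_k=\sum_if_{ik}^2$ has mean $2(\gamma_k-d_k)$. Its conditional second moment is at most $C\gamma_k^2$, by (\ref{mom}) and Minkowski's inequality. Since $\sum_k\gamma_k^2\le\bar\gamma\sum_k\gamma_k=o(s^4)$ and $\sum_kE(d_k)=o(s^2)$, we get $\sum_kU_k=2\sum_k\gamma_k+o_P(s^2)$.

The variable $\sum_k\Lambda_{ik}$ depends only on $\mb y_i$. By (\ref{mom}), its mean is $\var(\sum_k\lambda_{ik})=\omega/n^2$, and its $L^2$ norm is at most $C\sum_k(\|w_{ik}\|_4^2+\nu_k^2/n^2)\le C\eta/n^2$. By independence and (\ref{size}),
\[
\sum_{i,k}\Lambda_{ik}=\omega/n+O_P(\eta n^{-3/2})=\omega/n+o_P(s^2).
\]

Given $\cF_{k-1}$, the variable $\sum_if_{ik}\phi_{ik}$ is a linear form in $\mb z_k$, with mean zero and variance at most $4\gamma_k\sum_i\phi_{ik}^2$. Its sum over $k$ thus has second moment at most $4\bar\gamma\omega/n=o(s^4)$.

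By (\ref{sum1}), the conditional variances add up to $s^2+o_P(s^2)$.

\emph{Lindeberg's condition.}
We may treat the parts $(f_{ik}-w_{ik})y_{ik}$ and $\nu_k(y_{ik}^2-1)/n$ separately, because
\[
(x+y)^2I(|x+y|>2t)\le4x^2I(|x|>t)+4y^2I(|y|>t).
\]
The fourth moments of the first parts add up to at most $C(\sum_kEU_k^2+\eta^2/n^3)=o(s^4)$, which suffices. For the second parts, the normalized Lindeberg sum is
\[
\frac1{ns^2}\sum_k\nu_k^2\,E\big\{(Y_k^2-1)^2I(|\nu_k||Y_k^2-1|>tns)\big\}.
\]
Under (C2a), this is at most $Kr^2/s^2\to0$. Under (C2b), it tends to zero by uniform integrability, because $\sum_k\nu_k^2\le\eta=O(ns^2)$ and $\max_k|\nu_k|\le\eta^{1/2}=o(ns)$. \qed

\subsection{Proof of Corollary \ref{cor1}}

Here $\mb A=\mb V^{1/2}$ and $\mb B=\mb V$, so $b_{kk}=1$, $\omega=2\eta$ and $\sigma=\sigma_\nu$. In case (iii), (C2b) holds and $\beta=(\kappa-3)(\tau-p)$, so Theorem \ref{thm1} applies directly.

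For the other cases, $\|\mb V^{1/2}-\mb I\|_F\le\|\mb V-\mb I\|_F$ gives $r\le\min\{2,(p\eta)^{1/2}/n\}$. If $c=1$ or $\eta/n\to\infty$, then $s\to\infty$. If $c=0$, then $r\le(p/n)^{1/2}s$. If $c>0$ and $\eta/n\to0$, then $r\to0$ while $s\ge p/n$. Thus (C2a) holds each time. By (\ref{beta}), both $\beta$ and $(\kappa-3)(\tau-p)$ are $o(ns)$, so exchanging one for the other changes $\delta$ by $o(\sigma)$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Annals of Probability} 32, 553--605.
\item Bao, Z., Pan, G. and Zhou, W. (2015). The logarithmic law of random determinant. \emph{Bernoulli} 21, 1600--1628.
\item Gao, J., Han, X., Pan, G. and Yang, Y. (2017). High dimensional correlation matrices: the central limit theorem and its applications. \emph{Journal of the Royal Statistical Society, Series B} 79, 677--693.
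\item Girko, V. L. (1997). A refinement of the central limit theorem for random determinants. \emph{Teoriya Veroyatnostei i ee Primeneniya} 42, 63--73.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Heiny, J. and Parolya, N. (2024). Log determinant of large correlation matrices under infinite fourth moment. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 60, 1048--1076.
\item Jiang, T. (2019). Determinant of sample correlation matrix with application. \emph{Annals of Applied Probability} 29, 1356--1397.
\item Jiang, T. and Yang, F. (2013). Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. \emph{Annals of Statistics} 41, 2029--2074.
\item Li, Y., Liu, Z., Xie, J. and Zhou, W. (2026). The logarithmic law of sample correlation matrices. arXiv:2603.19800.
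\item Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Universality transitions in the logarithmic law of random determinants beyond the fourth moment. arXiv:2609.11688.
\item Nguyen, H. H. and Vu, V. (2014). Random matrices: law of the determinant. \emph{Annals of Probability} 42, 146--167.
\item Parolya, N., Heiny, J. and Kurowicka, D. (2024). Logarithmic law of large random correlation matrices. \emph{Bernoulli} 30, 346--370.
\item Petrov, V. V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.
\item Wang, X., Han, X. and Pan, G. (2018). The logarithmic law of sample covariance matrices near singularity. \emph{Bernoulli} 24, 80--114.
\item Yang, K., Zhou, Y., Xu, W. and Beyer, K. (2025). A new multiple correlation coefficient without specifying the dependent variable. arXiv:2504.15372.
\item Zhao, H. (2026). On the log determinant of sample correlation matrices under Gaussianity. arXiv:2608.00565.
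\end{list}

\end{document}
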